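# Best-Response Volatility in General Bimatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who acts on a learned prediction commits to a slightly wrong strategy, and a slight error can change the follower's response. Handina, Diao, Wierman and Mazumdar proved that a uniformly random strategy on $N$ actions lies within $c/N$ of a best-response boundary with probability at least $1-(1-\sqrt2c/N)^{N-1}$. They assume a square game in which each best-response region avoids its own facet of the simplex. We remove this assumption. In every bimatrix game whose regions have measure at most $p$, where $p\ge1/N$, the same bound holds up to an error $Ce^{-\kappa/p}$, with constants depending only on $c$. The order $1/p$ of the exponent is optimal. We also determine the optimal exponential rate for growing $c$, and find a transition at $c=(1+\sqrt2)\log(1/p)$.

## 1 Introduction

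In strategic decision-focused learning, an agent predicts an exogenous state and then plays a game against opponents who know that state [1]. A prediction error perturbs the agent's strategy. If the perturbation crosses a best-response boundary, the opponent switches action and the agent's payoff may jump. It therefore matters how much of the strategy space lies near such a boundary.

The volatility theorem of Handina et al. [1, Theorem 3.7] treats $N\times N$ games and radii $\delta=c/N$ with $c\le\frac12$. It assumes that every follower action $b$ is a best response somewhere, but only where the leader gives weight at least $2\delta$ to the matching action $b$. The fraction of strategies within $\delta$ of a boundary is then at least
$$1-\Big(1-\frac{\sqrt2\,c}{N}\Big)^{N-1}.\tag{1}$$
The identity payoff matrix attains (1), so the bound cannot be raised. Its hypothesis, however, already fails for the simplest patrol game (Section 2). This leads to our question:

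> *Does the bound (1) reflect a special payoff structure, or does it hold whenever no single response is common?*

**Our contributions:**

**(C1) Volatility without payoff structure.** For every fixed $c>0$ and any number of follower actions, (1) holds up to $Ce^{-\kappa/p}$. Here $p\ge1/N$ bounds the measures of the regions that do not stay away from any facet (Theorem 3.2). If there are no such regions, there is no error, and we recover the theorem of [1].

**(C2) Optimality of the error.** Some games with all regions of measure at most $p$ fall below (1) by $e^{-C'/p}$ (Proposition 3.3). For small $p\ge C'/N$, the worst deficit is thus $\exp(-\Theta(1/p))$.

**(C3) A transition at larger radii.** For $1\ll c\ll N$ and $1/N\le p\ll1$, the largest possible fraction of strategies far from all boundaries is $\exp(-(1+o(1))\min\{\sqrt2c,\ c+\log(1/p)\})$ (Theorem 4.1).

### 1.1 Related work

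The proof of (1) adapts an argument of Mirzakhani and Vondrák [2], who showed that the Voronoi partition has the least interface among Sperner-admissible partitions of the simplex. They shrink each cell and translate it towards the facet it avoids. We keep this packing idea and extend it to cells that meet every facet. The example for (C2) is one of their Voronoi-type partitions with its centre moved outside the simplex. Our enlarged set of translation vectors was suggested by the constant-width bodies of [3].

**Isoperimetry and concentration:** Poincaré and isoperimetric inequalities for the simplex are known up to constants [4, 5]. Applied to one cell at a time, they give bounds of the form $1-e^{-\kappa c}$. A cap $\{\alpha_1\ge a\}$ shows that this route cannot pass $\kappa=1$ in high dimension, whereas (1) has $\sqrt2$. Gozlan and Herry [6] study several separated sets through higher eigenvalues, and Milman and Neeman [7] solve the Gaussian multi-bubble problem.

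Among our tools, Lemma A.1 is a version of Talagrand's transport inequality [8] with the sharp linear rate of Bobkov and Ledoux [9]. Lemma A.2 is modelled on Bobkov's inequality for monotone sets under the exponential measure [10].

## 2 Problem Formulation

Let $\Delta_m$ be the probability simplex in $\mathbb R^m$, with uniform probability measure $\mu$. We write $|\cdot|$ for the Euclidean norm and $v_\pm$ for the positive and negative parts of a vector.

The leader has $N\ge2$ actions and chooses $\alpha\in\Delta=\Delta_N$. The follower has $M$ actions and payoff matrix $B$. The **best-response region** $R_b$ consists of those $\alpha$ for which $b$ maximizes $\alpha^\top Be_b$. It is compact and convex.

**Definition 2.1.** As in [1], a strategy $\alpha\in R_b$ is **$\delta$-regional** if it is within distance $\delta$ of some $R_{b'}$ with $b'\ne b$. The **core** $A_b$ is the set of the remaining points of $R_b$. The **stable mass** of the game $G$ is
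$$\mathrm{St}(G,\delta)=\sum_b\mu(A_b)=1-\mathbb P_{\alpha\sim\mu}(\alpha\text{ is }\delta\text{-regional}).$$

Thus $\alpha\in A_b$ exactly when $b$ is the only best response at each point of $\Delta$ within $\delta$ of $\alpha$. Points of distinct cores are more than $2\delta$ apart, as one sees by considering their midpoint. Cores need not be convex, because perturbations must remain in $\Delta$.

**Illustrative example.** A defender patrols $N\ge3$ sites of equal value, and an attack on site $b$ pays $1-2\alpha_b$. This is the equal-value case of the game used to prove [1, Proposition 3.2]. The region $R_b$ contains every vertex except $e_b$, so it meets every facet, and no relabelling satisfies the hypothesis of [1]. Each region has measure $1/N$, so our results apply with $p=1/N$.

## 3 Volatility in General Games

Call a region **anchored** if there is a coordinate $j$ with $\alpha_j\ge\sqrt2\delta$ throughout the region. Different regions may use the same coordinate.

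**Assumption 3.1.** Every best-response region is anchored or has measure at most $p$.

Every game satisfies this for some $p$, and under the hypothesis of [1] all regions are anchored. Some restriction on large regions is needed for a useful bound, since a follower with a strictly dominant action never switches.

**Theorem 3.2.** *For every $c>0$ there are $C,\kappa>0$ with the following property. Let $\delta=c/N<1/\sqrt2$ and $1/N\le p\le1$. Every $N\times M$ game satisfying Assumption 3.1 has*
$$\mathbb P(\alpha\text{ is }\delta\text{-regional})\ \ge\ 1-\Big(1-\frac{\sqrt2\,c}{N}\Big)^{N-1}-Ce^{-\kappa/p}.$$
*If all regions are anchored, the last term can be omitted.*

In particular, the limiting bound $1-e^{-\sqrt2c}$ of [1] holds for every sequence of games with $N\to\infty$ whose largest region has vanishing measure. The error cannot be made essentially smaller.

**Proposition 3.3.** *For every $c>0$ there is $C'$ such that, whenever $C'/N\le p\le1$, some $N\times N$ game has all regions of measure at most $p$ and*
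$$\mathbb P(\alpha\text{ is }c/N\text{-regional})\ \le\ 1-\Big(1-\frac{\sqrt2\,c}{N}\Big)^{N-1}-e^{-C'/p}.$$

*Remark 3.4.* The proof of Theorem 3.2 packs modified cores into $(1-\sqrt2\delta)\Delta$. A small convex set either grows quickly when thickened, or has a coordinate that is large on average. In the second case we translate along that coordinate and lose the part that crosses the facet. We then thicken the remainder sideways. If this does not repay the loss, the slices parallel to the facet must grow doubly exponentially. Over a height of about $\log(1/p)$, such growth produces the term $e^{-\kappa/p}$.

## 4 Volatility at Larger Radii

When $c$ grows with $N$, stable strategies become rare, and a single region may hold most of them.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every game with all regions of measure at most $p\le1/C_\varepsilon$ satisfies, for all $c>0$,*
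$$\mathrm{St}(G,c/N)\le C_\varepsilon e^{\varepsilon c}\max\{e^{-\sqrt2c},\ pe^{-c}\}.\tag{2}$$
*If $1/N\le p\to0$, $c\to\infty$ and $c=o(N)$, the supremum of the stable mass over these games is*
$$\exp\big(-(1+o(1))\min\{\sqrt2c,\ c+\log(1/p)\}\big).\tag{3}$$

The two rates cross at $c=(1+\sqrt2)\log(1/p)$. Voronoi regions attain the first and parallel slabs attain the second. So even among $N\times N$ games with regions of equal measure, the identity game is not the most stable when $(1+\sqrt2+\varepsilon)\log N\le c=o(N)$ and $N$ is large.

## 5 Conclusion

The volatility bound of [1] holds, with its constant $\sqrt2$, in all bimatrix games with small best-response regions, up to a deficit of sharp order $\exp(-\Theta(1/p))$. It remains open to find the best constant in this exponent, and to decide whether the factor $e^{\varepsilon c}$ in (2) can be removed.

# Appendix

## Limitations

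We have not optimized the constants, and the error in Theorem 3.2 is small only for small $p$. Like (1), our results concern uniformly random strategies and changes of response. They do not bound utility losses.

## A Proofs of Theoretical Results

The letters $C,\kappa$ denote positive constants that may change between lines. They are absolute in A.1 and may depend on $c$ in A.2 and A.3. Let $\nu$ be the law of $m$ independent standard exponential variables. We use four known facts.

- **(F1)** If $Y\sim\nu$, then $Y/|Y|_1\sim\mu$ is independent of $|Y|_1$. The latter has mean and variance $m$, and $\mathbb P(||Y|_1-m|>xm)\le2e^{-mx^2/4}$ for $0\le x\le1$.
- **(F2)** The volumes of parallel sections of a convex set form a log-concave function (Brunn–Minkowski).
- **(F3)** A log-concave density $g$ on $[0,\infty)$ with mean $z$ satisfies $\sup g\le e\,g(z)$ [11] and has second moment at most $2z^2$ [12]. In particular, $g(x')\ge g(x)/e$ for $x\le x'\le z$.
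- **(F4)** Lipschitz functions on $\Delta_m$ satisfy $\operatorname{Var}_\mu F\le Cm^{-2}\,\mathbb E_\mu|\nabla F|^2$ [4].

### A.1 Small subsets of the simplex

**Lemma A.1 (Coupling).** *Let $D\subset\Delta_m$ be Borel with $\mu(D)=e^{-k}$, and let $X$ have law $\nu$ conditioned on $X/|X|_1\in D$. There is a coupling of $X$ with $Y\sim\nu$ such that:*

*(i) For each $\varepsilon\in(0,1)$, we can write $X-Y=\xi'+\xi''$ with $\xi'\ge0$ and $\mathbb E\big[(1-\varepsilon)|\xi'|_1+\frac\varepsilon8|\xi''|^2\big]\le k$.*

*(ii) For $\lambda\in[0,1]$, define $Z$ either by $Z=(1-\lambda)X+\lambda Y$ or by $e^{-Z_i}=(1-\lambda)e^{-X_i}+\lambda e^{-Y_i}$. Then $Z$ has density at most $e^{(1-\lambda)k}$ with respect to $\nu$.*

*Proof.* We use the Knothe coupling. Given $X_1,\dots,X_{i-1}$, let $e^{-T(x)}$ be the survival function of $X_i$. Put $H=T'$ on $\{T<\infty\}$ and $Y_i=T(X_i)$. Then $Y\sim\nu$. The conditional density of $X_i$ relative to the exponential law is $g_i=H(X_i)e^{X_i-Y_i}$, and $\prod_i g_i=e^k$.

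For (ii) we may take $\lambda<1$. Then $Z_i$ depends only on $X_1,\dots,X_i$ and is strictly increasing and locally absolutely continuous in $X_i$. Its Jacobian relative to the exponential law is $(1-\lambda+\lambda H)e^{\lambda(X_i-Y_i)}$ in the first case and $1-\lambda+\lambda g_i$ in the second. Both are at least $g_i^\lambda$. Changing variables one coordinate at a time proves (ii).

For (i), note that if $t\le1-\varepsilon$, then
$$\sup_{z>-1}\{tz-z+\log(1+z)\}=-t-\log(1-t)\le \frac{t^2}{2\varepsilon}.$$
Taking $z=1/H-1$ gives
$$t(1-H)\le(1-H+H\log H)+\frac{Ht^2}{2\varepsilon},$$
which also holds at $H=0$. Let $a=2(1-\varepsilon)/\varepsilon$ and $\psi(x)=\frac\varepsilon4\min(x,a)^2+(1-\varepsilon)(x-a)_+$, so that $\psi'(x)=\frac\varepsilon2\min(x,a)\le1-\varepsilon$. Write $\xi_i=X_i-Y_i$. Conditionally on the earlier coordinates, integration by parts gives
$$\mathbb E\psi(\xi_i)=\int\psi'(x-T)(1-H)e^{-T}dx\le\mathbb E\log g_i+\frac{\mathbb E\psi'(\xi_i)^2}{2\varepsilon}.$$
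Here we used $\int(1-H+H\log H)e^{-T}=\mathbb E[X_i-Y_i+\log H(X_i)]$. Sum over $i$, and set $\xi_i'=(\xi_i-a)_+$ and $\xi''_i=\min(\xi_i,a)$. ∎

For a given $k$, define
$$W_k=\Big\{w\in\mathbb R^m:\ \sum_iw_i=0,\ \max_iw_i\le1,\ |w|\le k^2\Big\},\qquad D[t]=\Delta_m\cap\Big(D+\frac tmW_k\Big).$$

**Lemma A.2 (Growth).** *There are absolute constants $C_0,k_0$ with the following property. For $k_0\le k\le m/k_0$, put*
$$\theta=\max\{1/k,\ k/m\}^{1/5},\qquad\Psi(k)=k(1-C_0\theta).$$
*Then $\Psi(k)\ge k/2$, and every compact convex $D\subset\Delta_m$ with $0<\mu(D)\le e^{-k}$ satisfies*
$$\mu(D[t])\ge e^{t\Psi(k)}\mu(D)\qquad(0\le t\le1/k).$$

*Proof.* The function $\log\mu(D[t])$ is continuous, concave by (F2), and eventually zero. Choose $t_0$ with $\mu(D[t_0])=e^{-k}$, and note that $(D[t_0])[u]\subset D[t_0+u]$. By concavity, it suffices to treat $\mu(D)=e^{-k}$ and to prove the inequality at a single value $t=u\ge1/k$.

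Take the second interpolation $Z$ of Lemma A.1, with $1-\lambda=e^{-\theta}$. Then $Z_i\le X_i+\theta$, and $Z_i$ lies between $X_i$ and $Y_i$. Set
$$\gamma=12\sqrt{k/m},\qquad a=\log(m/k),\qquad Z_i'=Z_i-\gamma(Z_i-a)_+.$$
For large $k_0$ we have $\gamma\le1/8$ and $\gamma\le\gamma a\le C\theta^2$.

Let $J$ count the coordinates of $Z$ above $a$. Under $\nu$, this count has $\mathbb Ee^J\le e^{2k}$. The density bound for $Z$ therefore gives $\mathbb P(J>4k)\le e^{-k}$. Since $Z'\le Z$, a change of variables shows that the law of $Z'$, restricted to $\{J\le4k\}$, has $\nu$-density at most
$$\exp(ke^{-\theta})(1-\gamma)^{-4k}\le\exp(ke^{-\theta}+8\gamma k)\le e^{2k}.\tag{4}$$
By (4), (F1), Lemma A.1(i) and Markov's inequality, the following hold together with probability at least $1/2$:
$$J\le4k,\qquad |X|_1,|Z'|_1\in[(1-\tfrac\gamma3)m,(1+\tfrac\gamma3)m],\qquad|X-Y|+\gamma|Y|\le Ck.$$

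On this event put $\alpha=X/|X|_1\in D$ and $\beta=Z'/|Z'|_1$. Then $|X|_1(\beta-\alpha)=\varrho Z'-X$ with $|\varrho-1|\le\gamma$. Since $(1+\gamma)Z_i'\le Z_i+\gamma a$,
$$m(\beta_i-\alpha_i)\le u:=(1+\gamma)(\theta+\gamma a),\qquad \theta\le u\le\theta(1+C\theta).$$
Also $|\varrho Z'-X|\le|X-Y|+2\gamma|Z|\le2|X-Y|+2\gamma|Y|$, so $m|\beta-\alpha|\le Ck\le uk^2$. Hence $\beta\in D[u]$, and (4) gives
$$\log\mu(D[u])+k\ge k(1-e^{-\theta})-8\gamma k-\log2\ge k\theta(1-C\theta)\ge uk(1-C_0\theta).$$
The constant $C_0$ does not depend on $k_0$. Enlarging $k_0$ ensures $\Psi(k)\ge k/2$. ∎

**Lemma A.3 (A large coordinate).** *Let $D\subset\Delta_N$ be compact and convex with $\mu(D)=e^{-\ell}$, where $\ell$ exceeds a suitable absolute constant. If the $\ell/(40N)$-neighbourhood of $D$ has measure at most $1/2$, then some coordinate of the barycentre of $D$ is at least $\kappa\ell/N$.*

*Proof.* Let $\zeta/N$ be the largest coordinate of the barycentre. Then $\zeta\ge1$, and we may assume $\zeta\le\ell$. Take $X,Y$ from Lemma A.1, put $\alpha=X/|X|_1$ and $\beta=Y/|Y|_1$, and set
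$$\xi=N(\alpha-\beta)=X-Y+(N-|X|_1)\alpha-(N-|Y|_1)\beta.$$
By (F2) and (F3), $\mathbb E|\alpha|^2\le2\zeta/N$ and $\mathbb E|\beta|^2\le2/N$. So (F1) and Lemma A.1(i) give a decomposition $\xi=\xi'+\xi''$ with $\mathbb E|\xi'|_1\le2\ell$ and $\mathbb E|\xi''|\le C\sqrt\ell$.

Let $\pi$ be the nearest-point projection onto $D$, and put $V=N(\pi(\beta)-\beta)$. By convexity, $V$ is $N$-Lipschitz in $\beta$ and $|V|^2\le\langle\xi,V\rangle$. Thus $|V|\le|\xi|$ and $\mathbb E|V|\le C\ell$. By (F4), $\mathbb E|V|^2\le C\ell^2$.

For $\eta\in(0,1)$ put $F_j=\operatorname{sign}(V_j)(|V_j|-\eta\ell)_+$ and $\bar F=\mathbb EF$. Applying (F4) to each coordinate gives
$$\mathbb E|F-\bar F|^2\le C\sum_j\mathbb P(|V_j|>\eta\ell)\le C/\eta^2.$$
Moreover $|\bar F|_1\le\mathbb E|V|^2/(\eta\ell)\le C\ell/\eta$. Since $\mathbb E|\xi_j|\le2\zeta$, this gives $\mathbb E|\langle\xi,\bar F\rangle|\le C\zeta\ell/\eta$.

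With probability at least $0.6$, each of $|\xi'|_1$, $|\xi''|$, $|F-\bar F|$ and $|\langle\xi,\bar F\rangle|$ is at most ten times its mean. With probability at least $1/2$, we have $|V|\ge\ell/40$. At an outcome in both events, the bounds $|V-F|_\infty\le\eta\ell$ and $|V-F|\le|V|$ give
$$\frac{\ell^2}{1600}\le\langle\xi,V-F\rangle+\langle\xi,F-\bar F\rangle+\langle\xi,\bar F\rangle\le C\Big(\eta\ell^2+\ell^{3/2}+\frac{\zeta\ell}\eta\Big).$$
Choosing $\eta$ small and then $\ell$ large yields $\zeta\ge\kappa\ell$. ∎

### A.2 Proof of Theorem 3.2

Write
$$n=N-1,\qquad h=\sqrt2\delta,\qquad e^{-\tau}=(1-h)^n,\qquad h'=\frac h{1-h}=e^{\tau/n}-1.$$

**Restatement of Theorem 3.2.** *Under Assumption 3.1 with $p\ge1/N$, we have $\mathrm{St}(G,\delta)\le e^{-\tau}+Ce^{-\kappa/p}$. If all regions are anchored, then $\mathrm{St}(G,\delta)\le e^{-\tau}$.*

The second assertion is the argument of [1, 2]. If $R_b$ is anchored at $j(b)$, the translates $A_b-he_{j(b)}$ lie in $(1-h)\Delta$. They are disjoint because $h|e_j-e_{j'}|\le2\delta$.

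For the first assertion we may assume that $p$ is small in terms of $c$, by enlarging $C$. Then $N\ge1/p$ is large and $c\le\tau\le2c$.

Let $\Omega$ be the set of $\alpha\in\Delta$ with $\max_i\alpha_i\le1/400$ and with at least $2N/3$ coordinates of size at least $1/(10N)$. Points of $\Omega$ have $|\alpha|\le1/20$. The first condition fails with probability at most $N(399/400)^n$. The second holds for $Y/|Y|_1$ if $|Y|_1\le2N$ and two thirds of the $Y_i$ exceed $1/5$. Since $e^{-1/5}>2/3$, Hoeffding's inequality and (F1) give
$$\mu(\Delta\setminus\Omega)\le Ce^{-\kappa N}.\tag{5}$$

Within the hyperplane $\sum_iv_i=1$, define
$$K_0=\{v:|v|\le\tfrac1{10}\},\qquad K_j=\{v:20|v-e_j|^2+|v_-|_\infty\le1-v_j\}\quad(1\le j\le N).$$
For $j\ge1$ we have $e_j\in K_j$, and $|v-e_j|\le1/20$ on $K_j$. Fix compact sets $S_b\subset A_b\cap\Omega$, and put
$$E_b=\Big\{\frac{\alpha-hv}{1-h}:\ \alpha\in S_b,\ v\in K_j,\text{ where }j=0\text{ or }\alpha_j\ge h\Big\},\qquad P_b=\Delta\cap\operatorname{conv}E_b.$$

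**Lemma A.4.** *The sets $P_b$ are pairwise disjoint.*

*Proof.* Let $(\alpha,v,j)$ and $(\alpha',v',j')$ define points of $E_b$ and $E_{b'}$, with $b\neq b'$, and put $d=v'-v$. We shall find $w,w'$ with
$$w-w'=d,\qquad|w|,|w'|\le1/\sqrt2,\qquad\alpha+hw,\ \alpha'+hw'\in\Delta.\tag{6}$$
Given these, consider the linear function $\Lambda(x)=x^\top B(e_b-e_{b'})$. The definition of the cores gives $\Lambda(\alpha+hw)>0>\Lambda(\alpha'+hw')$. Hence $\Lambda(\alpha-hv)>\Lambda(\alpha'-hv')$. This holds for all pairs, so it passes to the convex hulls and proves the lemma.

Let $I=\emptyset$ if $j=j'$, and $I=\{j,j'\}\setminus\{0\}$ otherwise. Split $d=d^I+d^\circ$ into its parts on and off $I$. By the definition of $\Omega$, there are at least $N/4$ indices outside $I$ at which both $\alpha$ and $\alpha'$ are at least $1/(10N)$. Let $q$ spread total mass $|d^\circ|_1/2$ evenly over them. Then $|q|\le|d^\circ|$ and $|q|_\infty\le2|d^\circ|/\sqrt N$. Set
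$$w=\tfrac12d^I+d^\circ_+-q,\qquad w'=-\tfrac12d^I+d^\circ_--q.$$
Both vectors have coordinate sum zero, $w-w'=d$, and
$$|w|^2,\ |w'|^2\le\tfrac14|d^I|^2+4|d^\circ|^2.$$
We check that the right side is at most $1/2$.

- If $I=\emptyset$, then $|d^\circ|\le1/5$.
- If $|I|=1$, then $|d^I|\le1.1$ and $|d^\circ|\le0.15$.
- If $|I|=2$, put $Q=|v-e_j|^2+|v'-e_{j'}|^2$, $x=|v'_-|_\infty-(1-v_j)$ and $x'=|v_-|_\infty-(1-v'_{j'})$. Then $|d_j|\le1+x$ and $|d_{j'}|\le1+x'$. The definitions of $K_j,K_{j'}$ give $x+x'\le-20Q$ and $x^2,x'^2\le Q$. So $|d^I|^2\le2-38Q$, while $|d^\circ|^2\le2Q$.

Finally we check nonnegativity. In all cases $|d^\circ|\le1/5$, so $h|q|_\infty\le1/(10N)$ for large $N$. Off the support of $q$, the vector $w$ can be negative only at $j$, and only when $j\in I$. There $w_j\ge-1$ and $\alpha_j\ge h$. The same reasoning applies to $w'$, proving (6). ∎

**Proposition A.5.** *If $\mu(R_b)\le p$, then $\mu(P_b)\ge(e^\tau-Ce^{-\kappa/p})\,\mu(S_b)$.*

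*Proof.* Drop the index $b$. We may assume
$$\mu(P)<e^\tau\mu(S).\tag{7}$$

**Step 1: Choosing a coordinate.** Let $\hat S=\operatorname{conv}S\subset R$ and $\mu(\hat S)=e^{-\ell}$. Then $\ell\ge\log(1/p)$ is large. If $\alpha\in S$, $\sum_i z_i=0$ and $|z|\le1/20$, then $\alpha-z\in K_0$, and so
$$\alpha+h'z\in E.\tag{8}$$
Thus $P$ contains the neighbourhood of $\hat S$ in $\Delta$ of radius $r_0=\tau/(20n)$. By (7) and (F2), the neighbourhood of radius $r\ge r_0$ has measure at most $e^{-\ell+20nr}$. Take $r=\ell/(40N)$. Lemma A.3 shows that some coordinate, say the first, has mean at least $\kappa\ell/N$ on $\hat S$.

**Step 2: The loss.** The map $T\alpha=(\alpha-he_1)/(1-h)$ multiplies volume by $e^\tau$. Let
$$U=\operatorname{conv}\big(S\cup T(S\cap\{\alpha_1\ge h\})\big),\qquad L=e^\tau\mu(U\cap\{\alpha_1<h\}).$$
Then $\hat S\subset U\subset P$ and $e^\tau\mu(S)\le\mu(U)+L$. By (7),
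$$\mu(P\setminus U)<L.\tag{9}$$
Since $\mu(U)\le e^\tau\mu(S)$, it suffices to prove
$$L\le Ce^{-\kappa/p}\mu(U).\tag{10}$$
We also record that
$$\Delta\cap\big(U+h'(e_1-K_1)\big)\subset P.\tag{11}$$
Indeed, adding $h'(e_1-v)$ with $v\in K_1$ sends each generator of $U$ into $E$. For $\alpha\in S$ this is (8), and for $T\alpha$ the sum equals $(\alpha-hv)/(1-h)$.

**Step 3: Slicing.** Write points of $\Delta\setminus\{e_1\}$ as $(1-e^{-s/n},e^{-s/n}y)$, with *level* $s\ge0$ and $y\in\Delta_n$. Under $\mu$, the level is standard exponential and $y$ is independent and uniform. Let $D_s\subset\Delta_n$ be the slice of $U$ at level $s$, and define
$$\Phi(s)=-\log\mu(D_s),\qquad f(s)=e^{-s}\mu(D_s),\qquad\sigma(s)=-\Phi'(s+).$$
The map $\alpha\mapsto(e^{s/n},y)$ is projective and preserves convexity. By (F2), $\Phi$ is a convex function of $e^{s/n}$. Since $U$ is compact, $\Phi$ is continuous on the interval where it is finite. On that interval,
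$$e^{-s/n}\sigma(s)\text{ is nonincreasing},\tag{12}$$
with $\sigma=-\infty$ at a right endpoint.

As $\mu(U)\le e^\tau\mu(\hat S)$, the mean $z_1$ of $\alpha_1$ on $U$ is at least $\kappa\ell/N$. Put $s_*=\min\{nz_1,\ell/4\}$, so that $\kappa\ell\le s_*\le n$. Applying (F3) to the density of $\alpha_1$ on $U$ gives
$$f(s')\ge e^{-2}f(s)\qquad(0\le s\le s'\le s_*).\tag{13}$$
Since $L=e^\tau\int_0^\tau f$ and $\int f=\mu(U)\le e^{\tau-\ell}$, it follows that
$$0<L\le Cf(\tau),\qquad f(s)\le e^2\mu(U)\ \text{ and }\ \Phi(s)\ge\ell/2\quad(s\le s_*-1).\tag{14}$$

**Step 4: The gain from one slice.** Take $\Psi$ from Lemma A.2 with $m=n$, and enlarge $k_0$ so that $k_0\ge\max\{10,2c\}$.

*Claim. Let $s\ge\tau$, $f(s)>0$ and $k_0\le k\le\min\{\Phi(s),n/k_0\}$. Then:*

*(a) $\mu(P)\ge\kappa k^{-5}f(s)$.*

*(b) If $\sigma(s)\le\Psi(k)-3$, the part of $P\setminus U$ at levels in $[s,s+1)$ has measure at least $\kappa k^{-10}f(s)$.*

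To prove this, let $0<t\le t_k:=\tau/(80k^5)$, and note that $t_k\le1/k$. We first show that the slice of $P$ at level $s+t$ contains $D_s[(1-1/k)t]$. Take $y'$ in this set, with $y\in D_s$ and $y'-y\in(1-1/k)(t/n)W_k$. Put
$$\varepsilon=\frac{e^{-s/n}-e^{-(s+t)/n}}{h'},\qquad\omega=\frac{\varepsilon\,(y'-y)}{e^{t/n}-1},\qquad v=(1-\varepsilon,\ \varepsilon y-\omega).$$
Convexity of the exponential gives $\varepsilon\le t/\tau\le1/(80k^5)$ and $\omega\in(1-1/k)\varepsilon W_k$. Hence $|v-e_1|\le2\varepsilon k^2$, and
$$20|v-e_1|^2+|v_-|_\infty\le80\varepsilon^2k^4+(1-1/k)\varepsilon\le\varepsilon.$$
So $v\in K_1$. Adding $h'(e_1-v)$ takes the point with coordinates $(s,y)$ to the point with coordinates $(s+t,y')$. The inclusion follows from (11).

By Lemma A.2 and $\Psi(k)\le k$, this slice of $P$ has measure at least $e^{t(\Psi(k)-1)}\mu(D_s)$. Integrating against $e^{-s-t}dt$ over $[0,t_k]$ proves (a).

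In case (b), (12) gives $\sigma\le\Psi(k)-2$ on $[s,s+t_k]$ wherever $\Phi$ is finite. Thus $\mu(D_{s+t})\le e^{t(\Psi(k)-2)}\mu(D_s)$. The difference between the two slice measures, weighted by $e^{-s-t}$, is at least $tf(s)$. Its integral is at least $t_k^2f(s)/2$, proving (b).

**Step 5: The initial slope is large.** Put $s_1=\tau+1$ and $\sigma_1=\sigma(s_1)$. We first show that $\sigma_1$ exceeds any fixed constant $\sigma_0\ge k_0$ once $p$ is small enough. Otherwise (12) gives $\sigma\le e\sigma_0$ on $[s_1,s_*]$. Apply Claim (b) with $k=8\sigma_0$ at the levels $s_1,s_1+1,\dots$ up to $s_*-1$. Using (13), we obtain
$$\mu(P\setminus U)\ge\kappa\sigma_0^{-10}\,\ell f(\tau).$$
For large $\ell$, this contradicts (9) and (14).

By (12), $(\log f)'=\sigma-1\ge\sigma_1/2$ almost everywhere on $[\tau,s_1]$. Therefore
$$L\le Ce^{-\sigma_1/2}f(s_1).$$
Let $k_1=\min\{\Phi(s_1),n/k_0\}$. If $4\sigma_1\le k_1$, then Claim (b) at $s_1$ with $k=4\sigma_1$, together with (9), gives $\kappa\sigma_1^{-10}\le Ce^{-\sigma_1/2}$. These constants do not depend on $\sigma_0$, so a large choice of $\sigma_0$ rules this out. Hence $\sigma_1>k_1/4$, and
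$$L\le Ce^{-k_1/8}f(s_1)\le Ce^{-k_1/8}\mu(U).\tag{15}$$
If $k_1=n/k_0$, then (10) follows from $p\ge1/N$.

**Step 6: Doubly exponential growth.** It remains to treat $k_1=\Phi(s_1)$. In this case $k_1\ge\ell/2$ is large. Call a level $s\ge s_1$ *good* if $k_0\le\Phi(s)\le k_1$ and $f(s)\ge f(s_1)$. Every good level satisfies
$$\sigma(s)>\Psi(\Phi(s))-3\ge2.\tag{16}$$
Otherwise Claim (b) with $k=\Phi(s)$, together with (9) and (15), would give $\kappa k_1^{-10}\le Ce^{-k_1/8}$.

The level $s_1$ is good. By (16), $\Phi$ decreases and $f$ increases immediately to the right of any good level. By continuity, levels remain good until $\Phi$ reaches $k_0$, which happens at a finite level $s_2$. Integrating (16) gives
$$s_2-s_1\le\int_{k_0}^{k_1}\frac{dk}{\Psi(k)-3}\le\int_{k_0}^{k_1}\Big(1+Ck^{-1/5}+C(k/n)^{1/5}\Big)\frac{dk}k\le\log k_1+C.$$
Now (7) and Claim (a) at $s_2$, with $k=k_0$, give
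$$e^\tau p>\mu(P)\ge\kappa f(s_2)=\kappa e^{-s_2-k_0}\ge\kappa/k_1.$$
So $k_1\ge\kappa/p$, and (15) proves (10). ∎

**Completion of the proof.** If $R_b$ is anchored at $j$, then $P_b$ contains $(S_b-he_j)/(1-h)$, so $\mu(P_b)\ge e^\tau\mu(S_b)$. Proposition A.5 covers every other region. By Lemma A.4 and $\sum_b\mu(S_b)\le1$,
$$e^\tau\sum_b\mu(S_b)\le\sum_b\mu(P_b)+Ce^{-\kappa/p}\le1+Ce^{-\kappa/p}.$$
Take the supremum over the compact sets $S_b\subset A_b\cap\Omega$. Then (5) and $N\ge1/p$ give the theorem. ∎

### A.3 Proof of Proposition 3.3

**Restatement of Proposition 3.3.** *For $C'/N\le p\le1$, some $N\times N$ game with regions of measure at most $p$ has $\mathrm{St}(G,\delta)\ge(1-h)^n+e^{-C'/p}$.*

*Proof.* Every affine function on $\Delta$ is the payoff of some column. Consider first any payoffs $u_b(x)=x_b+a_b$ for $b\le M\le N$. Their differences are $\sqrt2$-Lipschitz. So if $b$ is the unique maximizer at $x\in(1-h)\Delta$, then $x+he_b\in A_b$. Almost every $x$ has a unique maximizer, and hence
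$$\sum_b\mu(A_b\cap\{\alpha_b\ge h\})\ge(1-h)^n.\tag{17}$$

Now take $M=N$, $a_1=\log(pN)/n$ and $a_b=0$ for $b\ge2$. Each $R_b$ with $b\ge2$ has measure at most $1/N$. The translate $R_1+a_1e_1$ lies in the part of $(1+a_1)\Delta$ where the first coordinate is largest. Thus $\mu(R_1)\le(1+a_1)^n/N\le p$.

The core $A_1$ also contains $\{\alpha_1<h,\ \max_{j\ge2}\alpha_j<a_1-h\}$, which (17) does not count. With $r=\log(pN)-\sqrt2c-1$, this set has measure at least
$$(1-(1-h)^n)\,\mu\{y\in\Delta_n:\ n\max_iy_i<r+1\}.$$
For large $C'$, both $r$ and $N$ are large, and $r\le\log N$.

Represent $y$ as $Y/|Y|_1$. The event $\max_iY_i\le r$ has probability $(1-e^{-r})^n\ge e^{-C/p}$. Conditionally on it, the $Y_i$ are independent, with mean at least $1-2re^{-r}$ and variance at most $2$. By Chebyshev's inequality, with conditional probability at least $1/2$,
$$|Y|_1\ge n(1-2re^{-r})-2\sqrt n>\frac{nr}{r+1}.$$
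In that case $n\max_iy_i<r+1$. The additional stable mass is therefore at least $\kappa e^{-C/p}\ge e^{-C'/p}$. ∎

### A.4 Proof of Theorem 4.1

Fix $0<\varepsilon<1/10$. For $D\subset\Delta$ and $r>0$, let $D^{(r)}$ be the set of $\beta\in\Delta$ such that, for some $\alpha\in D$,
$$N(\alpha-\beta)=w'+w'',\qquad w'\ge0,\quad|w'|_1\le r,\quad|w''|\le\varepsilon r.$$

**Lemma A.6.** *For $N\ge C_\varepsilon$ and Borel $D$, we have $\mu(D^{(r)})\ge\kappa_\varepsilon\min\{1,e^{(1-4\varepsilon)r}\mu(D)\}$.*

*Proof.* Write $\mu(D)=e^{-k}>0$. Since $D\subset D^{(r)}$, we may assume that $k$ is large in terms of $\varepsilon$. Apply Lemma A.1 with the first interpolation and $\lambda=\min\{1,(1-4\varepsilon)r/k\}$.

By Markov's inequality, $|\xi'|_1\le k/(1-2\varepsilon)$ with probability at least $\varepsilon$. With probability at least $\varepsilon/2$, this holds together with
$$|\xi''|\le C_\varepsilon\sqrt k,\qquad\big||X|_1-N\big|+\big||Y|_1-N\big|+|Y|\le C_\varepsilon\sqrt N.$$
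On that event put $\alpha=X/|X|_1$ and $\beta=Z/|Z|_1$. Then $|\alpha|\le C_\varepsilon(\sqrt N+k)/N$, $N/|Z|_1\le1+\varepsilon$, and
$$|Z|_1(\alpha-\beta)=\lambda\xi'+\lambda\big(\xi''-(|X|_1-|Y|_1)\alpha\big).$$
The last bracket has norm at most $C_\varepsilon(\sqrt k+k/\sqrt N)\le\varepsilon k/2$. So $\beta\in D^{(r)}$. The density bound for $Z$ gives $\mu(D^{(r)})\ge\frac\varepsilon2e^{-(1-\lambda)k}$. ∎

**Restatement of Theorem 4.1.** *Games with regions of measure at most $p\le1/C_\varepsilon$ satisfy (2). Their largest stable mass is given by (3) when $1/N\le p\to0$, $c\to\infty$ and $c=o(N)$.*

*Proof.* For bounded $N$, either $c$ is bounded or $\delta\ge\sqrt2$ and all cores are empty. In both cases (2) is trivial, so assume $N\ge C_\varepsilon$.

With $r=c/(1+\varepsilon)$ we have $A_b^{(r)}\subset R_b$. For $p<\kappa_\varepsilon$, Lemma A.6 gives
$$\mu(A_b)\le C_\varepsilon\,p\,e^{-(1-5\varepsilon)c}.\tag{18}$$

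Next take $r=2c/(\sqrt2+2\varepsilon)$. Two nonnegative vectors of norm at most $r$ are at distance at most $\sqrt2r$. Points of distinct cores are more than $2c/N$ apart, so the sets $A_b^{(r)}$ are disjoint. Hence
$$\sum_b\min\{1,\ e^{(1-6\varepsilon)\sqrt2c}\mu(A_b)\}\le C_\varepsilon.$$
At most $C_\varepsilon$ terms equal $1$, and (18) bounds the corresponding cores. The remaining cores have total measure at most $C_\varepsilon e^{-(1-6\varepsilon)\sqrt2c}$. Rescaling $\varepsilon$ proves (2), and with it the upper bound in (3).

For the lower bound take $M=\lceil1/p\rceil\le N$. The payoffs $u_b(\alpha)=\alpha_b$ give regions of measure $1/M\le p$. By (17), their stable mass is at least $(1-h)^n=e^{-(1+o(1))\sqrt2c}$.

Alternatively, cut $\Delta$ into $M$ slabs according to $\alpha_1$, each of measure at most $p$, with top slab $\{\alpha_1\ge1-p^{1/n}\}$. These slabs are the linearity regions of a convex piecewise affine function of $\alpha_1$, so they are the best-response regions of a game. Since $p^{1/n}\to1$ and $\delta\to0$, the top core has measure at least
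$$(p^{1/n}-\delta)^n=pe^{-(1+o(1))c}.$$
The better of the two games gives (3). ∎
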